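# Exact free energy of randomly rotated codes on channels with memory

Claude

*Autonomous unpublished manuscript*

PACS 89.70.-a – Information and communication theory
PACS 75.10.Nr – Spin-glass and other random models

**Abstract.** We determine the asymptotic mutual information of an arbitrary equal-energy code that is rotated by a Haar-distributed matrix, known to the receiver, and sent over a real-input channel with memory. The channel must be information stable and satisfy a smoothness condition that thermal noise provides. This covers Markov and non-Markov fading with unknown states, intersymbol interference and quantized outputs. The answer is a minimum over one scalar, in which the code enters only through its performance in white Gaussian noise. It is the replica-symmetric prediction, and it holds at every noise level. Consequently, for every rotated code, white Gaussian noise is the worst such channel of a given Gaussian-input information rate. For binary linear codes we obtain an exact criterion for the equivocation per symbol to vanish.

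## Introduction

A wireless receiver seldom faces white noise. The gain of the link drifts, interference comes in bursts, and echoes mix neighbouring symbols. Finite-state Markov channels are the usual model for these effects, and a receiver that tracks the hidden state can support a higher rate than one that ignores it [1,2]. Codes, however, are mostly designed and tabulated for white Gaussian noise. One would like to know what such a table says about a channel with memory.

Rigorous answers have come one code family at a time, recently for polar codes [3], Reed–Muller codes [4] and coupled MacKay–Neal codes [5]. A statement valid for every code is known among binary memoryless symmetric channels, where the binary symmetric channel is the least favourable one of its capacity [6]. For real inputs, a random rotation makes additive noise look like white noise of the same power, as in Lapidoth's analysis of nearest-neighbour decoding [7]. That argument discards the memory.

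Statistical mechanics predicts much more. Neri and Skantzos [8] computed the replica-symmetric free energy of LDPC codes on asymmetric Markov channels, viewing the code and the chain of states as two structures joined at random; see also [9]. They raised the question of replica symmetry breaking and named Gaussian, non-Markovian and intersymbol-interference channels as further applications. When the joining is a random rotation, replica formulas exist for linear channels [10,11] and memoryless nonlinear outputs [12]. Reeves [13] proposed that the white-noise curves of the parts determine the whole. The proofs we know of treat independent input symbols. They also need Gaussian matrices [14,15], products involving them or a Gaussian signal [16,17], or a high-temperature condition [18].

Our method belongs to the Hamilton–Jacobi approach to inference [19,20] and, like adaptive interpolation [21], uses Gaussian side observations to concentrate overlaps. Integration by parts on the rotation group yields a closed equation for a $2\times2$ error matrix. The equation is not convex. We identify its solution by using the fact that extra observations decrease the error matrix in the positive semidefinite order.

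In this letter we prove the formula for arbitrary equal-energy codes and for all channels satisfying conditions (V1) and (V2) below. For a binary linear code it reads

$$\frac1n I(X;Y\mid O)=\min_{f\ge0}\{C_n(f)+E_V(f)\}+o(1).$$

Here $O$ is the rotation, $C_n(f)$ is the information per symbol that the code carries through white noise at signal-to-noise ratio $f$, and $E_V$ depends only on the channel. Our results concern optimal decoding of rotated codes. They do not cover the unrotated binary-input channels of [8].

## Definitions

Throughout, $n$ is even, logarithms are natural, and $\mathbb S=\{x\in\mathbb R^n:|x|^2=n\}$. The letter $G$ denotes independent standard Gaussian noise of the appropriate size.

A *code* is a random vector $X\in\mathbb S$. Its *profile* is

$$c_n(x,f)=\frac1nD\big(\mathrm{Law}(\sqrt f\,x+G)\,\big\|\,\mathrm{Law}(\sqrt f\,X+G)\big).$$

It is nondecreasing in $f$, and its mean is $C_n(f)=I(X;\sqrt fX+G)/n$. If $X$ is uniform on a binary linear code mapped to $\pm1$, symmetry gives $c_n(x,f)=C_n(f)$ for every codeword.

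A *channel* is a sequence of kernels $V(dy|u)$, $u\in\mathbb R^n$, with standard Borel outputs. The transmitter sends $U=OX$, where $O$ is Haar distributed on $SO(n)$, independent of $X$ and known to the receiver. We assume:

**(V1)** There is a constant $L$ such that $1+\chi^2\big(V(\cdot|u)\,\|\,V(\cdot|u')\big)\le e^{L|u-u'|^2}$ for all $n,u,u'$.

**(V2)** For standard Gaussian input $U$ and each $s\ge0$, the information density between $U$ and $(Y,\sqrt sU+G)$, divided by $n$, converges in probability to a constant $I_V(s)$.

Thus $I_V(0)$ is the information rate with Gaussian inputs. The basic example is

$$Y_i=\sum_{j=0}^{k}a_j(S_i)\,U_{i-j}+\sigma(S_i)\,G_i,\qquad \sigma>0,\tag{1}$$

possibly followed by a finite quantizer. The hidden process $S_i$ is finite-valued, stationary, ergodic and independent of the input. Symbols preceding the block are unknown standard Gaussians.

For (1), condition (V1) holds given the states, hence also without them by data processing. Condition (V2), with convergence in $L^1$, follows from Barron's theorem [22]: the log-density per symbol of a stationary ergodic process with finite relative entropy rate, taken with respect to an i.i.d. law, converges almost surely and in $L^1$. The same arguments cover additive stationary ergodic noise of finite variance with an independent white Gaussian component.

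The channel enters our formula through

$$E_V(f)=\sup_{s\ge0}\Big\{I_V(s)-\tfrac12\log(1+f+s)\Big\}.\tag{2}$$

**Lemma 1.** *The convergence in (V2) also holds, in $L^1$, for $U$ uniform on $\mathbb S$. Moreover $0\le I_V(s)-\frac12\log(1+s)\le L/(1+s)$. The function $E_V$ is nonnegative and continuous, and vanishes for $f\ge f_L:=e^{2L}-1$.*

*Proof.* Write the Gaussian input as $rU$, with $U$ uniform on $\mathbb S$. Let $K_u$ be the law of $(Y,\sqrt su+G)$ under input $u$. Let $\mathcal P$ and $\mathcal Q$ be the laws of $(U,r,\text{outputs})$ with outputs drawn from $K_U$ and $K_{rU}$, respectively. By (V1),

$$D(\mathcal P\|\mathcal Q)\le(L+s)\,n\,\mathbb E(r-1)^2\le2(L+s).$$

Events of vanishing $\mathcal Q$-probability therefore have vanishing $\mathcal P$-probability, so the convergence in (V2) holds under $\mathcal P$. The spherical information density $\imath$ differs from the Gaussian one by $\log(dK_U/dK_{rU})$ and the log-ratio of the two output laws. Both are bounded in $L^1(\mathcal P)$, because the corresponding divergences are bounded. Uniform integrability of $\imath/n$ follows from $\mathbb Ee^{-\imath}\le1$ and, by Jensen's inequality and (V1), $\mathbb Ee^{\imath}\le e^{4(L+s)n}$.

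For a constant output this gives $I(U;\sqrt sU+G)/n\to\frac12\log(1+s)$. If $\hat U$ is the best linear estimate of $U$ from $\sqrt sU+G$, then

$$I(U;Y\mid\sqrt sU+G)\le\mathbb E\,D\big(V(\cdot|U)\|V(\cdot|\hat U)\big)\le \frac{Ln}{1+s}.$$

This proves the bounds on $I_V$. Letting $s\to\infty$ in (2) gives $E_V\ge0$, and (2) is Lipschitz in $f$. With $x=1/(1+s)$, the expression in (2) is at most $Lx-\frac12\log(1+fx)$. This convex function vanishes at $0$ and is nonpositive at $1$ when $f\ge f_L$. ∎

## Self-Consistent Equations

We first soften the constraint $U=OX$. A *source* is a triple $\omega=(X,U,Y)$ with arbitrary joint law and $X,U\in\mathbb S$. For $\rho\in(-1,1)$ and a $2\times2$ matrix $\Lambda\succeq0$, put

$$\beta=\frac{\rho}{1-\rho^2},\qquad Q_\rho=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix},\qquad T=\Lambda^{1/2},$$

$$M=Q_\rho^{-1}+\Lambda,\qquad\gamma=-M_{12}=\beta-\Lambda_{12}.$$

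Given $\omega$, draw $O$ with density proportional to $e^{\beta U\cdot OX}$ with respect to Haar measure. Form the $n\times2$ matrices $Z=(OX,U)$ and $\Xi=ZT+G$. The *data* are $(Y,O,\Xi)$. The posterior of $(X,U)$ is $P(dx\,du|Y)$ tilted by $e^{\ell}$, where

$$\begin{aligned}\ell(x,u)&=\beta\,u\cdot Ox-\tfrac12|\Xi-(Ox,u)T|^2\\&=(\Xi Te_1+\gamma u)\cdot Ox+\text{terms without }O.\end{aligned}\tag{3}$$

The random free energy is

$$\Psi=-\log\int e^{d(x,u)}P(dx\,du|Y),\qquad d(x,u)=\ell(x,u)-\ell(X,U).$$

With $\Delta=(Ox,u)-Z$,

$$d(x,u)=\beta(u\cdot Ox-U\cdot OX)-\tfrac12|\Delta T|^2+\operatorname{tr}(G^{\mathsf T}\Delta T).\tag{4}$$

Set

$$\psi_n(\omega;\beta,\Lambda)=\frac1n\mathbb E[\Psi|\omega],\qquad\varphi_n=\frac1n\mathbb E\Psi=\frac1nI(X,U;O,\Xi\mid Y).$$

Let $m$ be the posterior mean of $Z$, let $S=(Z-m)^{\mathsf T}(Z-m)/n$, and let $\Sigma_n=\mathbb ES$. We use the standard facts [23] that $\varphi_n$ is concave in $\Lambda$, that its gradient is $\Sigma_n/2$, and that $\Sigma_n$ is nonincreasing in $\Lambda$ for the order $\preceq$. Adding an observation $\sqrt\varepsilon\,Za+G$, with $a\in\mathbb R^2$, is equivalent to replacing $\Lambda$ by $\Lambda+\varepsilon aa^{\mathsf T}$.

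The variable $t=U\cdot OX/n$ is independent of $\omega$. Its density is proportional to $(1-t^2)^{(n-3)/2}e^{n\beta t}$, which is strongly log-concave with mode $\rho+O(1/n)$. Hence

$$\begin{gathered}\mathbb E(t-\rho)^4=O(n^{-2}),\\ D\big(\mathrm{Law}(O|\omega)\,\|\,\mathrm{Haar}\big)=-\tfrac n2\log(1-\rho^2)+o(n).\end{gathered}\tag{5}$$

**Lemma 2.** *On compact sets of $(\beta,T)$, uniformly in the source and in $\omega$, we have $\operatorname{Var}(\Psi|\omega)=O(n)$, and $\psi_n(\omega;\cdot)$ is bounded and Lipschitz.*

*Proof.* By (4), $\Psi$ is $O(\sqrt n)$-Lipschitz in $G$. It is also $O(n+\sqrt n|G|)$-Lipschitz in $O$ for the operator norm.

Write $O=g_1R(t)g_2$. Here $g_1,g_2$ are independent Haar elements of the stabilizers of $U$ and $X$. The rotations $R(t)$ satisfy $U\cdot R(t)X=nt$ and $\|R(t)-R(\rho)\|=O(|t-\rho|)$. The variance bound follows from the Efron–Stein inequality, the Gaussian Poincaré inequality, (5), and the Poincaré inequality on $SO(n-1)$. The last has constant $O(1/n)$ for the Hilbert–Schmidt metric [24].

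The $T$-derivative of $\psi_n$ is bounded by (4). Its $\beta$-derivative is a bounded explicit term plus $\operatorname{Cov}(t,\Psi|\omega)=O(1)$. Finally, $\psi_n(\omega;0,0)=0$. ∎

Call a sequence of sources *self-averaging with limit* $\varphi$ if $\Psi/n\to\varphi(\beta,\Lambda)$ in $L^1$ for all $(\beta,\Lambda)$. We assume this until the end of the section.

**Lemma 3.** *Suppose that $\Lambda\succ0$ and that $\varphi(\beta,\cdot)$ is differentiable at $\Lambda$, with gradient $\Sigma/2$. Then $S\to\Sigma$ in $L^1$. For each $a\in\mathbb R^2$, the largest eigenvalue $\lambda$ of the posterior covariance of $Za$ satisfies $\mathbb E\lambda=o(n)$.*

*Proof.* Concavity gives $\Sigma_n\to\Sigma$. Add $W=\sqrt\varepsilon\,Za+G'$ to the data, with fresh noise $G'$. Let $nv_n(\varepsilon)$ be the resulting mean square error for $Za$. Estimating linearly along the top eigenvector shows that

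$$n\big(v_n(0)-v_n(\varepsilon)\big)\ge\mathbb E\lambda-1/\varepsilon.$$

Concavity and differentiability give $\lim_{\varepsilon\to0}\limsup_n(v_n(0)-v_n(\varepsilon))=0$. Thus $\mathbb E\lambda=o(n)$.

Adding $W$ increases $\Psi$ by $\log[p(W|Z)/p(W|\text{data})]$. Let $q$ be the density of $N(\sqrt\varepsilon\,ma,I)$. Since $\mathbb E[q(W)/p(W|\text{data})]\le1$, with probability tending to one the increase is at most

$$\tfrac\varepsilon2|(Z-m)a|^2+\sqrt\varepsilon\,G'\cdot(Z-m)a+\sqrt n.$$

Self-averaging therefore gives

$$a^{\mathsf T}Sa\ge\frac2\varepsilon\big[\varphi(\beta,\Lambda+\varepsilon aa^{\mathsf T})-\varphi(\beta,\Lambda)\big]-o_P(1).$$

As $\varepsilon\to0$, the deterministic term on the right tends to $a^{\mathsf T}\Sigma a$, which is also the limit of the mean of the left side. Since $S$ is bounded, it converges in $L^1$. ∎

We can now state the equations. The domain

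$$\mathcal D=\{M\succ0:\ (M^{-1})_{11}<1,\ (M^{-1})_{22}<1\}$$

is open and convex. Call $F:\mathcal D\to\mathbb R$ a *solution* if it has the following three properties.

**(a)** $F$ is concave and $0\le F(M)\le\frac12\log\det M$.

**(b)** Wherever $F$ is differentiable, $\Sigma=2\nabla F$ satisfies $0\preceq\Sigma\preceq M^{-1}$ and

$$\Sigma_{12}=-M_{12}\det\Sigma.\tag{6}$$

**(c)** For $\tau>0$, every supergradient at $M+\tau I$ is $\preceq$ every supergradient at $M$.

**Lemma 4.** *There is a solution $F$ such that $\varphi(\beta,\Lambda)=F(Q_\rho^{-1}+\Lambda)$ for all $\beta$ and all $\Lambda\succ0$.*

*Proof.* For $a,b\in\mathbb R^n$, let $D_{a,b}$ be the derivative at $\varepsilon=0$ along $e^{\varepsilon(ab^{\mathsf T}-ba^{\mathsf T})}O$. Then $D_{a,b}(c\cdot Oy)=[a,b;c,Oy]$, where

$$[a,b;c,c']=(a\cdot c)(b\cdot c')-(a\cdot c')(b\cdot c).$$

For fixed $a,y$ and smooth $h$,

$$\int D_{a,Oy}h\,dO=(n-1)\int(a\cdot Oy)\,h\,dO.\tag{7}$$

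Indeed, $D_{a,b}=\sum_{i<j}(a_ib_j-a_jb_i)D_{e_i,e_j}$. One integrates by parts and uses $\sum_{i<j}D_{e_i,e_j}(a_ib_j-a_jb_i)=-(n-1)\,a\cdot b$ for $b=Oy$.

Fix a point as in Lemma 3. Let $(x^0,u^0)=(X,U)$, and let $(x^k,u^k)$, $k=1,2,3$, be independent posterior samples. Given the data, all four are independent and identically distributed. Write $(Ox^k,u^k)=m+(\xi^k,\eta^k)$. By Lemma 3, the Gram matrix of $(\xi^k,\eta^k)$ is $n\Sigma+o(n)$. The inner product of $\xi^k$ or $\eta^k$ with any of the vectors below that does not involve replica $k$ is $o(n)$. These estimates hold in $L^1$.

*First identity.* Keep $Y,\Xi$ and the first three replicas fixed. Apply (7) with $a=u^0-u^1$, $y=x^0-x^2$ and $h=e^{\ell^0+\ell^1+\ell^2}/\mathcal Z^2$, where $\ell^k=\ell(x^k,u^k)$ and $\mathcal Z=\int e^\ell dP(\cdot|Y)$. Integrating over the fixed variables gives

$$(n-1)\,\mathbb E[a\cdot b]=\mathbb E\,D_{a,b}(\ell^0+\ell^1+\ell^2-2\ell^3),$$

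with $a=\eta^0-\eta^1$ and $b=Oy=\xi^0-\xi^2$. The left side is $n^2\Sigma_{12}+o(n^2)$. By (3),

$$D_{a,b}\ell^k=[a,b;\Xi Te_1+\gamma u^k,Ox^k]=\gamma[a,b;\eta^k,\xi^k]+o(n^2).$$

This equals $n^2\gamma\det\Sigma+o(n^2)$ for $k=0$. It is $o(n^2)$ for $k=1,2,3$, because one of $a,b$ does not involve replica $k$. This proves (6).

*Second identity.* The explicit $\beta$-derivative of (4) has zero mean under the joint law of the truth and a posterior sample. Thus $\partial_\beta\varphi_n=\operatorname{Cov}(t,\Psi)$. Now keep $\omega$ and $G$ fixed, and apply (7) with $a=U$, $y=X$ and $h=e^{n\beta t}\Psi$. Writing $D=D_{U,OX}$, we get

$$n^{-2}\,\mathbb E\,D\Psi=\mathbb E[k(t)\Psi],\qquad k(t)=(1-1/n)t-\beta(1-t^2).$$

Replacing $\Psi$ by $1$ shows that $\mathbb Ek(t)=0$. Up to a constant, $k(t)=(1+2\beta\rho)t+\beta(t-\rho)^2-t/n$. By (5) and Lemma 2,

$$(1+2\beta\rho)\,\partial_\beta\varphi_n=n^{-2}\,\mathbb E\,D\Psi+o(1)=-n^{-2}\,\mathbb E\,Dd(x^1,u^1)+o(1).$$

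From (4), with $x=x^1$ and $u=u^1$,

$$\begin{aligned}Dd={}&\beta[U,OX;u,Ox]-\beta n^2(1-t^2)\\&-\Lambda_{12}[U,OX;u-U,O(x-X)]\\&+[U,OX;GTe_1,O(x-X)].\end{aligned}$$

The last term is $o(n^2)$, since $G$ is independent of $Z$. Also $Z^{\mathsf T}Z/n\to Q_\rho$ and $Z^{\mathsf T}(Ox,u)/n\to Q_\rho-\Sigma$. Therefore

$$\begin{aligned}n^{-2}\,\mathbb E\,Dd&\to\beta\det(Q_\rho-\Sigma)-\beta\det Q_\rho-\Lambda_{12}\det\Sigma\\&=-\beta\operatorname{tr}\Sigma+(1+2\beta\rho)\Sigma_{12},\end{aligned}$$

where we used (6). The diagonal entries of $Q_\rho^{-1}$ are $1+\beta\rho$, and $1+2\beta\rho=\sqrt{1+4\beta^2}$. Hence

$$\partial_\beta\varphi_n\to\frac{\beta\operatorname{tr}\Sigma}{1+2\beta\rho}-\Sigma_{12}=\frac12\operatorname{tr}\Big(\Sigma\,\frac{dQ_\rho^{-1}}{d\beta}\Big).\tag{8}$$

*Conclusion.* The limit (8) holds at almost every $(\beta,\Lambda)$, and the derivatives are locally bounded. So the locally Lipschitz function $\varphi(\beta,M-Q_\rho^{-1})$ has zero weak derivative in $\beta$. For $M\in\mathcal D$, the set of $\rho$ with $Q_\rho\succ M^{-1}$ is an open interval containing $(M^{-1})_{12}$. Thus $F$ is well defined. It is locally concave, hence concave.

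The upper bound in (a) follows from (5) and the Gaussian maximum-entropy bound $I(Z;\Xi)\le\frac n2\log\det(I+\Lambda Q_\rho)+o(n)$. The best linear estimate of $Z$ from $\Xi$ gives $\Sigma\preceq M^{-1}$. Monotonicity of $\Sigma_n$ passes to the gradients of $F$. Every supergradient is a convex combination of limits of nearby gradients, which gives (c). ∎

Equation (6) alone need not select the correct branch at a first-order transition. Property (c) does.

**Lemma 5.** *Two solutions that agree on diagonal matrices agree on $\mathcal D\cap\{M_{12}\le0\}$.*

*Proof.* Let the solutions be $F_1,F_2$. Write $\gamma=-M_{12}\ge0$ and $\mathcal C(\Sigma)=\gamma\det\Sigma-\Sigma_{12}$. Fix $\tau>0$ and put

$$g(M)=\frac1\tau\int_0^\tau F_1(M+rI)\,dr.$$

By (c), all supergradients at $M+rI$ lie between the one-sided limits of a monotone matrix function of $r$. These limits coincide except at countably many $r$. Thus $F_1$ is differentiable at almost every point of each such segment, with gradient $\Sigma(r)/2$. Consequently $g$ is differentiable everywhere, and $\Sigma^{(1)}=2\nabla g$ is the average of $\Sigma(r)$.

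Any two of the matrices $\Sigma(r)$ are ordered, so $\det(\Sigma(r)-\Sigma(r'))\ge0$. The determinant is a quadratic form on $2\times2$ matrices, whence

$$\operatorname{avg}\det\Sigma(r)-\det\Sigma^{(1)}=\tfrac12\operatorname{avg}\det\big(\Sigma(r)-\Sigma(r')\big)\ge0.$$

Together with (b), this gives $\mathcal C(\Sigma^{(1)})\le0$ and $0\preceq\Sigma^{(1)}\preceq M^{-1}$.

With $\Gamma=M^{-1}$, define

$$\chi(M)=\gamma+\operatorname{tr}M-\log(1-\Gamma_{11})-\log(1-\Gamma_{22}).$$

By (a), for $\varepsilon>0$ the function $g-F_2-\varepsilon\chi$ attains its maximum on $\mathcal D\cap\{\gamma\ge0\}$. Suppose that $\gamma>0$ at a maximizer. There the concave function $F_2$ is touched from below by a differentiable function. It is therefore differentiable, with $\Sigma^{(2)}:=2\nabla F_2=\Sigma^{(1)}-2\varepsilon\nabla\chi$. Since $\mathcal C$ is quadratic,

$$0\ge\mathcal C(\Sigma^{(1)})-\mathcal C(\Sigma^{(2)})=2\varepsilon\operatorname{tr}(N\nabla\chi),\tag{9}$$

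where $N$ is the gradient of $\mathcal C$ at the midpoint $\bar\Sigma$. Note that $0\preceq\bar\Sigma\preceq M^{-1}$.

Moving $M$ in direction $N$ means

$$\dot M_{11}=\gamma\bar\Sigma_{22},\qquad\dot M_{22}=\gamma\bar\Sigma_{11},\qquad\dot\gamma=\gamma\bar\Sigma_{12}+\tfrac12.$$

So $\gamma+\operatorname{tr}M$ has derivative at least $1/2$. The derivative of $1/\Gamma_{11}=M_{11}-\gamma^2/M_{22}$ is

$$\frac{\gamma}{M_{22}^2}\big[(M\bar\Sigma M)_{22}-M_{22}\big]\le0,$$

and similarly for $1/\Gamma_{22}$. Hence $\operatorname{tr}(N\nabla\chi)\ge1/2$, contradicting (9).

Every maximizer is therefore diagonal. There $g-F_2=g-F_1\le\tau$, since $\operatorname{tr}\nabla F_1\le1$. As $F_1\le g$ and $\chi\ge0$, we obtain $F_1-F_2\le\tau+\varepsilon\chi$ whenever $\gamma\ge0$. Let $\varepsilon,\tau\to0$, then exchange $F_1$ and $F_2$. ∎

It remains to exhibit the solution. For a function $A$ on $[0,\infty)$ and $p\in[0,1]$, set

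$$\hat A(p)=\sup_{s\ge0}\{A(s)-\tfrac12\log(1+ps)\}.$$

**Proposition 6.** *Suppose that $\varphi(0,\operatorname{diag}(s,s'))=A(s)+B(s')$, with $A(0)=B(0)=0$. Then*

$$A(s)=\min_{p\in[0,1]}\{\hat A(p)+\tfrac12\log(1+ps)\},\tag{10}$$

$$0\le A(s')-A(s)\le\tfrac12\log\frac{1+s'}{1+s}\qquad(s\le s'),\tag{11}$$

*and likewise for $B$. For $\beta\ge0$ and $\Lambda\succeq0$, we have $\varphi(\beta,\Lambda)=\Phi(Q_\rho^{-1}+\Lambda)$, where, with $P=\operatorname{diag}(p,q)$,*

$$\Phi(M)=\min_{(p,q)\in[0,1]^2}\Big\{\hat A(p)+\hat B(q)+\tfrac12\log\det\big(I+(M-I)P\big)\Big\}.\tag{12}$$

*Proof.* The function $A$ is the limit of $A_n(s)=I(X;\sqrt sX+G\mid Y)/n$. The error $v_n=2A_n'$ satisfies $v_n(0)\le1$ and

$$v_n'=-\frac1n\mathbb E\,\|\operatorname{Cov}(X\mid Y,\sqrt sX+G)\|_{\rm HS}^2\le-v_n^2.$$

So $1/v_n(s)-s$ is nondecreasing and at least one; this is the single-crossing property of [25]. It gives (11).

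Given $s_0$, choose $p_n\in[0,1]$ with $p_n/(1+p_ns_0)=v_n(s_0)$. Then $A_n(s)-\frac12\log(1+p_ns)$ is maximal at $s_0$. Taking a limit point of $p_n$ proves (10). The same applies to $B$. Hence $\Phi$ agrees on diagonal matrices with the function $F$ of Lemma 4.

We check that $\Phi$ is a solution. The minimum is attained because $\hat A,\hat B$ are lower semicontinuous, and it is concave in $M$. The determinant in (12) is affine in each of $p,q$. Its corner values are $1,M_{11},M_{22},\det M$, all at least one on $\mathcal D$. Since $\hat A,\hat B\ge0$ and $\hat A(1)=\hat B(1)=0$, property (a) follows.

Twice the $M$-gradient of the objective is

$$\Sigma_P=(M+P^{-1}-I)^{-1},$$

extended by continuity when $pq=0$. It satisfies (b). By Danskin's theorem, the supergradients of $\Phi$ are the convex combinations of $\Sigma_P/2$ over minimizers $P$.

For (c) we use Topkis' monotonicity argument [26]. Let $\phi_r(p,q)$ be the objective at $M+rI$. It is submodular, because the mixed derivative of the log-determinant is $-M_{12}^2$ divided by the square of the determinant. Also $\partial_r\phi_r=\frac12\operatorname{tr}\Sigma_P$ is strictly increasing in $p$ and in $q$. If $z$ minimizes $\phi_0$ and $z'$ minimizes $\phi_\tau$, then

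$$0\le\phi_0(z\vee z')-\phi_0(z)\le\phi_0(z')-\phi_0(z\wedge z')\le\phi_\tau(z')-\phi_\tau(z\wedge z')\le0.$$

The third inequality is strict unless $z'\le z$. Since $\Sigma_P$ increases with $P$ and decreases with $M$, (c) follows.

Lemma 5 now proves the formula for $\Lambda\succ0$, and continuity extends it to $\Lambda\succeq0$. ∎

## Results

We return to the coding problem. No self-averaging is assumed of the code.

**Theorem 1.** *Let $V$ satisfy (V1) and (V2). For every sequence of codes $X\in\mathbb S$,*

$$\frac1nI(X;Y\mid O)=\mathbb E\min_{0\le f\le f_L}\big\{c_n(X,f)+E_V(f)\big\}+o(1).\tag{13}$$

By Lemma 1 and the monotonicity of $c_n$, the minimum may equally be taken over all $f\ge0$.

*Proof.* Denote the transmitter's rotation by $O_*$, reserving $O$ for the softened model. The input $U=O_*X$ is uniform on $\mathbb S$, and $(U,Y)$ is independent of $X$. We use the source $\omega=(X,U,Y)$.

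*Step 1: removing self-averaging.* By Lemma 2, the random functions $\psi_n(\omega;\cdot)$ are tight for locally uniform convergence. It suffices to prove (13) along a subsequence on which they converge in law.

Fix $\varphi$ in the support of the limiting law. There are $r_n\to0$ such that the events

$$\mathcal A_n=\{\operatorname{dist}(\psi_n(\omega;\cdot),\varphi)<r_n\}$$

have probability at least $1/n$ for large $n$. Conditioning the source on $\mathcal A_n$ changes $\Psi$ by

$$\log P(\mathcal A_n|Y)-\log P(\mathcal A_n|Y,O,\Xi).$$

Under the conditioned law, each term has $L^1$ norm at most $\log n$. This follows from Jensen's inequality and the bound $\mathbb E[1/P(\mathcal A|\mathcal F)\mid\mathcal A]\le1/P(\mathcal A)$, valid for any $\sigma$-field $\mathcal F$. By Lemma 2, the conditioned sources are self-averaging with limit $\varphi$.

For the original source, independence gives

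$$\psi_n(\omega;0,\operatorname{diag}(s,s'))=c_n(X,s)+\psi_n(\omega;0,\operatorname{diag}(0,s')).$$

By Lemma 1, the last term converges in probability to $B(s')=I_V(s')-I_V(0)$. Thus Proposition 6 applies to almost every limit $\varphi$. Its function $A$ is the random limit of $c_n(X,\cdot)$.

*Step 2: the softened channel.* Take $\Lambda=0$, $0<\rho<1$ and $\delta=1-\rho^2$. The matrix $O$ is marginally Haar distributed, and $Y$ is independent of $(X,O)$ given $U$. Therefore

$$I(U;Y|O)=I(U;Y)-I(Y;O),\tag{14}$$

$$I(Y;O)=I(X,U;O)-I(X,U;O|Y).$$

By (5), Lemma 1 and Proposition 6, $I(U;Y|O)/n\to\mathbb EJ_\delta$, where

$$J_\delta=I_V(0)+\tfrac12\log\delta+\Phi(Q_\rho^{-1}).$$

Lemma 1 gives $\hat B(0)=\infty$, so we may write $q=1/(1+f)$ with $f\ge0$. The determinant in (12) then factorizes as

$$\delta^{-1}q\,(1+\delta f)(1+pf_\delta),\qquad f_\delta=\frac{(1-\delta)f}{1+\delta f}.$$

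Also $I_V(0)+\hat B(q)+\frac12\log q=E_V(f)$. Minimizing over $p$ by (10),

$$J_\delta=\inf_{f\ge0}\big\{A(f_\delta)+E_V(f)+\tfrac12\log(1+\delta f)\big\}.$$

Let $J_0=\min_{f\le f_L}\{A(f)+E_V(f)\}$. Since $1+f_\delta=(1+f)/(1+\delta f)$, inequality (11) gives

$$J_0\le J_\delta\le J_0+\tfrac12\log(1+\delta f_L).\tag{15}$$

*Step 3: restoring the constraint.* As $n$ is even, there is an antisymmetric orthogonal matrix of size $n$. Let $K$ be its conjugate by an independent Haar rotation. Draw $t$ independently from the density preceding (5), and put

$$O=\big(tI+\sqrt{1-t^2}\,K\big)O_*.$$

Then $U\cdot OX=nt$. Given $\omega$, the law of $O$ is invariant on the left under the stabilizer of $U$ and on the right under that of $X$. Hence it is the softened law.

Thus $O$ is a noisy version of $O_*$, and each is independent of $X$. Data processing and (14), which also holds for $O_*$, give

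$$I(X;Y|O)\le I(X;Y|O_*)=I(U;Y|O_*)\le I(U;Y|O).$$

By (V1), the two extremes differ by

$$I(U;Y|X,O)\le\mathbb E\,D\big(V(\cdot|U)\|V(\cdot|OX)\big)\le2Ln(1-\mathbb Et).$$

Let $n\to\infty$ and then $\rho\to1$. By (15), $I(X;Y|O_*)/n\to\mathbb EJ_0$. The right side of (13) has the same limit, since the minimum is a continuous functional of the profile on $[0,f_L]$ and the profiles are bounded there. ∎

At an interior optimum of (2) and (13), when the derivatives exist,

$$2A'(f)=2I_V'(s)=\frac1{1+f+s}.$$

These are the fixed-point equations of orthogonal and vector approximate message passing [27,28]. They take the place of density evolution in [8], and (13) selects the fixed point that describes optimal decoding.

As a special case, take uncoded bits and $Y=\mathsf D\,OX+G$, where $\mathsf D$ is diagonal and bounded with a limiting spectrum. Then (13) is the replica formula for rotation-invariant matrices [10,11], here without a high-temperature condition.

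**Theorem 2.** *Let $V$ satisfy (V1) and (V2), and define $f_*$ by $\frac12\log(1+f_*)=I_V(0)$. For every sequence of codes $X\in\mathbb S$,*

$$I(X;Y\mid O)\ge I(X;\sqrt{f_*}\,X+G)-o(n).$$

*Proof.* Along the subsequences used above, it suffices to show $A(f)+E_V(f)\ge A(f_*)$ for all $f$. For $f\ge f_*$, use $E_V\ge0$. For $f<f_*$, take $s=0$ in (2) and use (11):

$$E_V(f)\ge\tfrac12\log\frac{1+f_*}{1+f}\ge A(f_*)-A(f).\qquad∎$$

Call a sequence of finite codes *decodable* on a channel if its equivocation is $o(n)$. Theorem 2 shows that an equal-energy code achieving the capacity of white Gaussian noise is, after rotation, decodable on every channel in our class whose rate $I_V(0)$ exceeds the code rate.

For the additive noises described after (1), the entropy power inequality gives $f_*\ge1/N_e$, where $N_e$ is the entropy power of the noise. A rotated code that tolerates white noise of variance $N_e$ therefore tolerates every such noise of entropy power $N_e$, however large its actual power.

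For binary linear codes, including each realization of an LDPC ensemble, the threshold is exact.

**Corollary 3.** *Let $V$ satisfy (V1) and (V2). Let $X$ be uniform on a binary linear code, and put $H_n(f)=H(X\mid\sqrt fX+G)/n$. Then*

$$\frac1nH(X\mid Y,O)=\max_{0\le f\le f_L}\{H_n(f)-E_V(f)\}+o(1).$$

*The rotated codes are decodable if and only if $\limsup_nH_n(f)\le E_V(f)$ for every $f\ge0$.*

*Proof.* Subtract (13) from $H(X)/n$. The functions $H_n$ are nonincreasing and uniformly Lipschitz, so the pointwise criterion is equivalent to the uniform one. ∎

Let $C_b(f)$ be the capacity of white Gaussian noise with binary inputs. Suppose that the linear codes have rate tending to $R<\log2$ and that $H_n(f)\to0$ whenever $C_b(f)>R$. Reed–Muller codes have this property [29]. The bounds $C_n'\le C_b'$ and $C_n\le H(X)/n$ force $C_n(f)\to\min\{R,C_b(f)\}$. By Theorem 1, the rotated codes are then decodable exactly when

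$$R\le\min_{f\ge0}\{C_b(f)+E_V(f)\}.$$

The right side is the information rate of independent uniform bits sent through the same rotation and channel.

Finally, the thresholds computed in [8] improve when the channel has memory. Here the corresponding statement holds for every code.

**Corollary 4.** *In (1), take $k=0$ and a stationary Markov state process with transition matrix $\mu I+(1-\mu)\Pi$, where all rows of $\Pi$ equal a fixed distribution. If $0\le\mu'<\mu<1$, then every sequence of codes in $\mathbb S$ satisfies*

$$I_{\mu'}(X;Y|O)\le I_\mu(X;Y|O)+o(n).$$

*Proof.* We use segmentation, as in [30]. The $\mu'$-chain is the $\mu$-chain restarted from equilibrium with probability $1-\mu'/\mu$ at each step. Consider the information between an i.i.d. Gaussian input and $(Y,\sqrt sU+G)$. Revealing the restarts can only increase it, and turns it into a sum over segments of the $\mu$-channel. Because the inputs are independent, that sum is at most the information of the unsegmented $\mu$-channel. Thus $I_V(s)$, and hence $E_V(f)$, is nondecreasing in $\mu$. Apply Theorem 1. ∎

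## Conclusions

After a Haar rotation, an equal-energy code and a channel satisfying (V1) and (V2) interact only through their responses to white Gaussian side information. The replica-symmetric free energy is exact in this setting, so replica symmetry breaking does not shift the threshold of optimal decoding. The threshold of a binary linear code can be read from its white-noise equivocation curve, and white noise is the least favourable channel at a given Gaussian-input information rate.

The proof provides neither a rate of convergence nor an efficient decoder. It also uses the full rotation group, through (7). It would be useful to know whether (13) survives when the rotation is replaced by a fast transform, such as a randomly signed and permuted Hadamard matrix.
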